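\documentclass{amsart}
\usepackage{amssymb,amsmath}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}

\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\spe}{Spec}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\eoe}{\null\hfill$\diamond$}

\title[The possible sets of fault points]{On the possible shapes of the set\\ of fault points of a matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The fault points of a square matrix $A$ are the points $\lambda$ at which the multiplicity of the least singular value of $\lambda-A$ exceeds its minimum over the plane. Which sets arise in this way, if the size of $A$ is unrestricted? We show that they are exactly the closed semialgebraic sets other than the plane itself. Each is attained by a unitarily irreducible matrix with $(A-\alpha)^3=0$ for some $\alpha$. The sets on which the resolvent norm of a matrix fails to be differentiable are exactly the nowhere dense semialgebraic sets. The size needed to obtain all real algebraic curves of degree $d\geq2$ as fault sets, with reducible matrices allowed, lies between $d/\sqrt2$ and $5d+10$. The constructions use multiple eigenvalues, and the problem for matrices with distinct eigenvalues is left open.
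\end{abstract}

\maketitle

\section{Preliminaries} \label{s1}

This paper determines the subsets of the plane along which the least singular value of $\lambda-A$, for a matrix $A\in\C^{n\times n}$, can become multiple or lose its smoothness.

We identify $\lambda=x+iy\in\C$ with $(x,y)\in\R^2$. Let $s_1(\lambda)\geq\ldots\geq s_n(\lambda)$ be the singular values of $P(\lambda)=\lambda-A$. We write $s_A$ for $s_n$, and $\nu_A(\lambda)$ for its multiplicity. Off the spectrum $1/s_A$ is the norm of the resolvent, and the pseudospectra of $A$ are the sets \cite{tre}
\[
 \spe_\delta A=\{\lambda\in\C\,:\,s_A(\lambda)\leq\delta\},\qquad\delta\geq0.
\]
Fault points were introduced by Boulton, Lancaster and Psarrakos \cite{blp}. We use the definition of Boulton and Lancaster \cite{bl}: $\lambda$ is a \emph{fault point} if $s_n(\lambda)=s_j(\lambda)$ for some $j$ such that the functions $s_n$ and $s_j$ are not identical. Thus the \emph{fault set} is
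\begin{equation}\label{e1}
 \cF_A=\{\lambda\in\C\,:\,\nu_A(\lambda)>\min\nolimits_{\C}\nu_A\}.
\end{equation}
We also consider
\[
 \cN_A=\{\lambda\notin\spe A\,:\,s_A\text{ is not differentiable at }\lambda\}.
\]

The fault sets found in \cite{bl} are of a rather special kind. For a normal matrix with distinct eigenvalues, $\cF_A$ is the Voronoi diagram of the spectrum. Other direct sums give curves along which two summands have the same least singular value. A fault point of a single diagonal block of the Schur form is called \emph{essential}. If $A$ is unitarily irreducible, there is only one block and all fault points are of this type. It is shown in \cite{bl} that a block of size three has at most one fault point, and it is conjectured there that essential fault points are always finite in number.

We ask for a description of all the sets $\cF_A$ and $\cN_A$. Recall that a set is \emph{semialgebraic} if it is a finite union of sets given by finitely many real polynomial equations and inequalities. The answer, in Theorem~\ref{main} and Corollary~\ref{cor}, is that every closed semialgebraic $F\neq\C$ is the fault set of a unitarily irreducible matrix, and that no other set is a fault set. So essential fault points can fill out an arc with loose ends, any algebraic curve, or a solid triangle; in particular the conjecture fails. The sets $\cN_A$ are the nowhere dense semialgebraic sets. Moreover, the pseudospectra of $A$ can be kept as close as we please to those of any given matrix with spectrum in $F$.

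Earlier work on the nonsmooth behaviour of $s_A$ includes the variational analysis of Lewis and Pang \cite{lp}, which exploits semialgebraicity, and the study of coalescing components in \cite{abbo}. Multiple extreme eigenvalues of Hermitian pencils have been examined through the faces of joint numerical ranges, with classifications for three matrices of size three \cite{swz} and four \cite{pik}. Laffey \cite{laf} showed that an irreducible Hermitian pencil can have multiple eigenvalues for all values of the parameters. We know of no earlier description, for unrestricted size, of the sets on which such degeneracies occur.

Section~\ref{s2} contains the necessary conditions. The converse takes three steps. In Section~\ref{s3} we prescribe the degeneracies of the largest eigenvalue of a symmetric matrix with polynomial entries. In Section~\ref{s4} this matrix is replaced by a linear pencil, in any number of variables. In Section~\ref{s5} the pencil is replaced by $-P(\lambda)^*P(\lambda)$. Finally, Section~\ref{s6} shows that the size required for curves of degree $d$ grows linearly with $d$.

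\section{Restrictions on the set of fault points} \label{s2}

We refer to \cite{bcr} for semialgebraic sets and their dimension.

\begin{lemma}\label{nec}
The set $\cF_A$ is closed, semialgebraic and different from $\C$. The set $\cN_A$ is a nowhere dense semialgebraic subset of $\C$ contained in $\cF_A$.
\end{lemma}

\begin{proof}
Let $\nu=\min\nu_A$. Then $\cF_A$ is empty if $\nu=n$, and equals $\{s_n=s_{n-\nu}\}$ otherwise. It is therefore closed, and it omits the points where the minimum is attained. Both sets are semialgebraic by the Tarski--Seidenberg theorem. Outside $\cF_A$, the function $s_A^2$ is an eigenvalue of $P^*P$ of constant multiplicity, so it is real analytic. Hence $\cN_A\subseteq\cF_A$. Since $s_A$ is Lipschitz, $\cN_A$ has measure zero, and a semialgebraic set of measure zero is nowhere dense.
\end{proof}

\begin{example}\label{ex1}
If $A=\diag[0,0,1]$, then $\cF_A$ is the half-plane $x\leq1/2$, and $\cN_A$ is its boundary. Thus, contrary to a remark in \cite[Section~2]{bl}, two ordered singular values may agree on an open set without agreeing everywhere. \eoe
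\end{example}

The double eigenvalue in this example is no accident. Recall that $A$ is \emph{nonderogatory} if all its eigenspaces have dimension one.

\begin{lemma}\label{nonder}
If $A$ is nonderogatory, then $\cF_A$ is nowhere dense.
\end{lemma}

\begin{proof}
Let $\Delta(x,y,S)=\det(S-P^*P)$. If $\cF_A$ has interior points, the discriminant of $\Delta$ with respect to $S$ vanishes identically. By Gauss's lemma $\Delta=f^2g$ in $\R[x,y,S]$, with $f$ monic and of positive degree in $S$. Up to sign, $f(x,y,0)$ is a product of squared singular values, so it is unbounded. It also divides $\Delta(x,y,0)=\pm\prod_j|\lambda-\alpha_j|^2$, where the $\alpha_j$ are the eigenvalues of $A$. The factors $|\lambda-\alpha_j|^2$ are irreducible in $\R[x,y]$, so $f(x,y,0)$ vanishes at some $\alpha_j$. There $S=0$ is a multiple root of $\Delta$, and $\dim\ker(\alpha_j-A)\geq2$.
\end{proof}

The next lemma shows that the exponent three in our main result cannot be lowered.

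\begin{lemma}\label{quad}
If $(A-\alpha)(A-\beta)=0$, then $\cF_A$ is a line, a closed half-plane or a subset of $\{\alpha,\beta\}$.
\end{lemma}

\begin{proof}
Relative to $\ker(A-\alpha)$ and its orthogonal complement, $A=\left(\begin{smallmatrix}\alpha I&X\\0&\beta I\end{smallmatrix}\right)$. If $X=0$ the claim follows at once from \eqref{e1}. Otherwise a singular value decomposition of $X$ splits $A$ into scalars $\alpha,\beta$ and blocks $\left(\begin{smallmatrix}\alpha&r\\0&\beta\end{smallmatrix}\right)$ with $r>0$. Fix $\lambda\neq\alpha,\beta$. The two singular values contributed by such a block have a positive product independent of $r$, while the sum of their squares increases strictly with $r\geq0$. Hence the smaller one decreases strictly. So $\nu_A(\lambda)$ is the number of blocks with the largest $r$. By continuity, $\nu_A$ is no smaller at $\alpha$ and $\beta$.
\end{proof}

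\section{The largest eigenvalue of a polynomial matrix} \label{s3}

In this section and the next, $x$ ranges over $\R^k$, with $k\geq1$. A \emph{polynomial matrix} is a Hermitian matrix $M(x)$ whose entries are polynomials in $x$. It is a \emph{pencil} if their degrees are at most one. It is \emph{irreducible} if only scalar matrices commute with all its values; equivalently, these values have no non-trivial common invariant subspace. Let $\mu_M(x)$ be the largest eigenvalue of $M(x)$, and put
\begin{align*}
 \cD(M)&=\{x\,:\,\mu_M(x)\text{ is a multiple eigenvalue}\},\\
 \cN(M)&=\{x\,:\,\mu_M\text{ is not differentiable at }x\}.
\end{align*}
Simple eigenvalues are analytic, so $\cN(M)\subseteq\cD(M)$.

\begin{lemma}\label{union}
If $M=M_1\otimes I+I\otimes M_2$, then
\[
 \cD(M)=\cD(M_1)\cup\cD(M_2),\qquad\cN(M)=\cN(M_1)\cup\cN(M_2).
\]
\end{lemma}

\begin{proof}
We have $\mu_M=\mu_{M_1}+\mu_{M_2}$, and the multiplicities multiply. This gives the first identity. The largest eigenvalue is a convex Lipschitz function of a Hermitian matrix. Hence $\mu_{M_j}$ is locally Lipschitz, and at each point it has a one-sided directional derivative which is a convex function of the direction. It is differentiable precisely when this function is linear. If the sum of two convex functions is linear, each of them is also concave. This gives the second identity.
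\end{proof}

Intersections need more care.

\begin{example}\label{ex2}
The largest eigenvalue of $\diag[-x_1,-x_2,0,0]$ is multiple on the quadrant $x_1,x_2\geq0$, but also on the ray $x_1=x_2<0$. The ray disappears if the leading $2\times2$ block is replaced by
\[
 \begin{pmatrix}-x_2&x_2\\x_2&-2x_1-x_2\end{pmatrix}.
\]
The largest eigenvalue of this block is the Fischer--Burmeister function $|x|-x_1-x_2$ of complementarity theory. It is positive exactly outside the quadrant, and it is simple there. \eoe
\end{example}

In general, the same effect can be obtained from a tridiagonal matrix.

\begin{lemma}\label{basic}
Let $Z\subseteq\R^k$ be closed and semialgebraic, and let $h$ be a real polynomial, possibly zero, which vanishes on $Z$. There is a real polynomial matrix $M$ with
\[
 \cD(M)=Z,\qquad\cN(M)=\{x\in Z\,:\,\nabla h(x)\neq0\}.
\]
\end{lemma}

\begin{proof}
By the finiteness theorem \cite[Theorem~2.7.2]{bcr}, $Z$ is a finite union of sets $\{g_1\geq0,\ldots,g_r\geq0\}$ with polynomial $g_j$. By Lemma~\ref{union} we may assume that $Z$ is one such set. Let $J$ be a real positive definite tridiagonal matrix of size $r+1$ with no zero on its subdiagonal, and put
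\[
 \Lambda=-\diag[g_1^3,\ldots,g_r^3,h],\qquad
 M=\diag[J^{-1/2}\Lambda J^{-1/2},0,0].
\]
For $t\neq0$ the matrix $\Lambda(x)-tJ$ is tridiagonal with no zero on its subdiagonal, so its kernel has dimension at most one. Thus every non-zero eigenvalue of $M(x)$ is simple. Let $\phi=\max\{0,-g_1^3,\ldots,-g_r^3,-h\}$. The Rayleigh quotient $v^T\Lambda v/v^TJv$ shows that
\[
 \|J\|^{-1}\phi\leq\mu_M\leq\|J^{-1}\|\,\phi.
\]
As $\phi$ vanishes exactly on $Z$, we get $\cD(M)=Z$.

At $x^0\in Z$ the function $\mu_M$ takes its minimum value $0$. It is therefore differentiable there if and only if $\phi(x)=o(|x-x^0|)$. Now $\max\{0,-g_j^3\}=O(|x-x^0|^3)$, while $\max\{0,-h\}=o(|x-x^0|)$ if and only if $\nabla h(x^0)=0$.
\end{proof}

\begin{lemma}\label{poly}
Let $E\subseteq F\subsetneq\R^k$ be semialgebraic, with $F$ closed and $E$ nowhere dense in $\R^k$. There is an irreducible real polynomial matrix $M$ with $\cD(M)=F$ and $\cN(M)=E$.
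\end{lemma}

\begin{proof}
We first claim that $E$ is a finite union of sets $\{x\in Z:\nabla h(x)\neq0\}$, with $Z$ and $h$ as in Lemma~\ref{basic} and $Z\subseteq\overline E$. We use induction on $e=\dim E<k$, starting with the empty set. The facts on dimension used here are in \cite[Sections 2.8 and 3.3]{bcr}.

The Zariski closure $V$ of $E$ has dimension $e$. Let $f_1,\ldots,f_l$ generate the ideal of all real polynomials vanishing on $V$. Since $e<k$, the set $V'$ of points of $V$ where every $\nabla f_j$ vanishes lies in the singular locus of $V$. So $\dim V'<e$. Also $\dim(\overline E\setminus E)<e$, so there is a polynomial $q$ whose zero set $V''$ contains $\overline E\setminus E$ and has dimension less than $e$. On $\overline E$ we have $qf_j=0$ and $\nabla(qf_j)=q\nabla f_j$. Hence
\[
 \bigcup_j\,\{x\in\overline E\,:\,\nabla(qf_j)(x)\neq0\}=E\setminus(V'\cup V'').
\]
The induction hypothesis applies to $E\cap(V'\cup V'')$, and the claim follows.

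Apply Lemma~\ref{basic} to these pairs $(Z,h)$ and to the pair $(F,0)$, and combine the results by Lemma~\ref{union}. This gives a real $M_0$, of size $m$ say, with $\cD(M_0)=F$ and $\cN(M_0)=E$.

To obtain irreducibility, choose distinct points $x^0,\ldots,x^m\notin F$. Let $b_1,\ldots,b_m$ be the standard basis of $\R^m$ and let $b_0=m^{-1/2}(b_1+\cdots+b_m)$. Let $a_j$ be a real unit eigenvector of $M_0(x^j)$ for its largest eigenvalue, with the sign chosen so that $a_j+b_j\neq0$. Since $a_j-b_j\perp a_j+b_j$, there is a real skew-symmetric $K_j$ with $K_j(a_j+b_j)=a_j-b_j$. By interpolation, choose a real skew-symmetric $K(x)$ with polynomial entries and $K(x^j)=K_j$. Then $\rho=\det(I+K)$ is positive, $O=(I+K)^{-1}(I-K)$ is orthogonal, and $O(x^j)a_j=b_j$.

The matrix $M=\rho^2OM_0O^T$ has polynomial entries, and it has the same sets $\cD$ and $\cN$ as $M_0$. Each $b_j$ spans an eigenspace of $M(x^j)$. A matrix commuting with all values of $M$ therefore has $b_0,\ldots,b_m$ as eigenvectors, and so it is scalar.
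\end{proof}

\section{Reduction to linear pencils} \label{s4}

Writing a polynomial as a Schur complement of a pencil is a standard device of realisation theory; see \cite{hmv}. By itself it does not say which eigenvalue of the pencil is involved. The perturbation gadgets of \cite{kkr} use Schur complements to control the extreme eigenvalues, but approximately. We need a version which is exact and holds for all $x$.

\begin{definition}\label{d1}
Let $M$ and $H=\left(\begin{smallmatrix}D&C\\C^*&R\end{smallmatrix}\right)$ be polynomial matrices, with $R$ of the same size as $M$. Let $U\subseteq\R^k$ be open and non-empty. We say that $H$ \emph{carries} $M$ on $U$ if
\begin{itemize}
\item[(a)] $\mu_H>\mu_D$ on $U$;
\item[(b)] for $x\in U$ and $t>\mu_D(x)$,
\begin{equation}\label{e2}
 t-R-C^*(t-D)^{-1}C=a(x,t)I-b(x,t)M(x),
\end{equation}
where $a$ and $b$ are smooth real functions and $b(x,\mu_H(x))>0$.
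\end{itemize}
\end{definition}

Note that (a) holds at $x$ as soon as $C(x)^*v\neq0$ for some eigenvector $v$ of $D(x)$ belonging to $\mu_D(x)$. Indeed, if $\mu_H(x)=\mu_D(x)$, then $(v,0)$ maximises the Rayleigh quotient of $H(x)$. It is then an eigenvector of $H(x)$, which forces $C(x)^*v=0$.

\begin{lemma}\label{transfer}
Let $H$ carry $M$ on $U$. At each point of $U$ the eigenvalues $\mu_H$ and $\mu_M$ have the same multiplicity, and one is differentiable if and only if the other is.
\end{lemma}

\begin{proof}
Take $t=\mu_H(x)$. Then $t-H$ is positive semidefinite and $t-D$ is positive definite. So the Schur complement \eqref{e2} is positive semidefinite, and its kernel has the same dimension as that of $t-H$. Since $b>0$, the multiplicities agree and
\begin{equation}\label{e3}
 \mu_M(x)=\theta(x,\mu_H(x)),\qquad\theta=a/b.
\end{equation}
Differentiating \eqref{e2} in $t$ gives $(\partial_ta)I-(\partial_tb)M=I+C^*(t-D)^{-2}C\geq I$. Evaluate this at $t=\mu_H(x)$ on a unit eigenvector of $M(x)$ for $\mu_M(x)$. The result is $b\,\partial_t\theta\geq1$. By the implicit function theorem and the continuity of $\mu_H$, we can solve \eqref{e3} locally in the form $\mu_H(x)=\tilde\theta(x,\mu_M(x))$ with $\tilde\theta$ smooth. Together with \eqref{e3}, this proves the last assertion.
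\end{proof}

Let $\cA$ be the complex algebra generated by $I$ and the values of $H$. It is closed under taking adjoints. Let $\Pi=\diag[0,I]$ be the projection onto the second block, and let $\cV$ be the smallest $\cA$-invariant subspace containing the range of $\Pi$.

\begin{lemma}\label{irr}
Let $H$ carry an irreducible $M$ on $U$, and suppose that $\Pi\in\cA$. Then the restriction of $H$ to $\cV$ is irreducible. For $x\in U$, the eigenspace of $H(x)$ belonging to $\mu_H(x)$ lies in $\cV$.
\end{lemma}

\begin{proof}
The subspace $\cV^\perp$ is invariant and lies in the first block. On it $H(x)\leq\mu_D(x)<\mu_H(x)$, which gives the second assertion.

Let $Q$ be the orthogonal projection onto an $\cA$-invariant subspace of $\cV$. It commutes with $\cA$, and in particular with $\Pi$. The left side of \eqref{e2} belongs to $\Pi\cA\Pi$. Taking $t=\mu_H(x)$, we see that the restriction of $Q$ to the range of $\Pi$ commutes with $M(x)$ for $x\in U$, and hence for all $x$. This restriction is therefore $0$ or $I$. By the minimality of $\cV$, the same is true of $Q$ on $\cV$.
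\end{proof}

The off-diagonal blocks will come from the following form of Choi's construction for completely positive maps \cite{choi}. It produces an unwanted multiple of the identity, which is harmless in \eqref{e2}.

\begin{lemma}\label{couple}
Let $\Phi$ be a real linear map from the Hermitian matrices of size $N$ to those of size $m$. There are $c>0$ and $W\in\C^{N^2m\times m}$ such that
\begin{itemize}
\item[(a)] $W^*(G\otimes I_{Nm})W=c(\tr G)I_m+\Phi(G)$ for every Hermitian $G$;
\item[(b)] $(Z\otimes I_{Nm})W$ is injective for every non-zero matrix $Z$ with $N$ columns.
\end{itemize}
If $\Phi(G)=\sum G_{ij}C_{ij}$ with real matrices $C_{ij}$, then $W$ can be taken real.
\end{lemma}

\begin{proof}
Write $\Phi(G)=\sum G_{ij}C_{ij}$, where $C_{ji}=C_{ij}^*$. For large $c$, the block matrix $cI+(C_{ij})$ is positive definite. Let $[W_1\ \cdots\ W_N]$ be its positive square root, split into blocks of $m$ columns. Let $W$ be the column with blocks $W_1,\ldots,W_N$. Then $W^*(G\otimes I)W=\sum G_{ij}W_i^*W_j$, which gives (a). The square root is invertible, so every non-trivial linear combination of the $W_j$ is injective. This gives (b).
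\end{proof}

Taking $Z=z^*$ in (b), we find that
\begin{equation}\label{e4}
 \text{for each non-zero }z\in\C^N\text{ there is a vector }\zeta\text{ with }W^*(z\otimes\zeta)\neq0.
\end{equation}

\begin{theorem}\label{pencil}
Let $E\subseteq F\subsetneq\R^k$ be semialgebraic, with $F$ closed and $E$ nowhere dense in $\R^k$. There is an irreducible real symmetric pencil
\[
 L(x)=L_0+x_1L_1+\cdots+x_kL_k
\]
whose largest eigenvalue is multiple exactly on $F$ and fails to be differentiable exactly on $E$.
\end{theorem}

\begin{proof}
Take $M$ from Lemma~\ref{poly}, and let $d\geq1$ bound the degrees of its entries. Put $\xi=(\xi_0,\ldots,\xi_k)=(1,x)$ and $r=|\xi|$. For a word $w=i_1\ldots i_j$ in the letters $0,\ldots,k$, write $|w|=j$ and $\xi^w=\xi_{i_1}\cdots\xi_{i_j}$. Then $M(x)=\sum_{|w|=d}\xi^wM_w$ with constant real symmetric $M_w$.

Let $T(x)$ be the pencil indexed by the words of length at most $d$ which has $\xi_i$ in positions $(w,wi)$ and $(wi,w)$, and zeros elsewhere. With $e_w$ the standard basis, the vectors
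\[
 u_j=r^{-j}\sum_{|w|=j}\xi^we_w,\qquad0\leq j\leq d,
\]
are orthonormal. They satisfy $Tu_j=r(u_{j-1}+u_{j+1})$, where $u_{-1}=u_{d+1}=0$. Let $\chi(x,t)$ be the characteristic polynomial of $T(x)$ on their span. It is smooth, and it is positive for $t>\mu_T(x)$. For such $t$ put $G=(t-T(x))^{-1}$. The vector $Gu_0$ lies in the span of the $u_j$, and by Cramer's rule its coefficient of $u_d$ is $r^d/\chi$. Since $u_0=e_\varnothing$,
\[
 G_{w\varnothing}=G_{\varnothing w}=\xi^w/\chi,\qquad|w|=d.
\]
So the linear map $\Phi(G)=\frac12\sum_{|w|=d}(G_{w\varnothing}+G_{\varnothing w})M_w$, which does not depend on $x$ or $t$, sends this resolvent to $M(x)/\chi$.

Take $c$ and a real $W$ from Lemma~\ref{couple}. Let $T_1$ be the coefficient of $x_1$ in $T$, choose a real $\kappa\notin\spe T_1$, and set
\[
 H(x)=\begin{pmatrix}T(x)\otimes I&W\\W^T&\kappa x_1I\end{pmatrix}.
\]
Condition (a) of Definition~\ref{d1} holds on $\R^k$ by \eqref{e4}. Condition (b) holds with $a=t-\kappa x_1-c\tr G$ and $b=1/\chi$. The coefficient of $x_1$ in $H$ is $\diag[T_1\otimes I,\kappa I]$, and $\Pi$ is a polynomial in this matrix. Hence $\Pi\in\cA$. The subspace $\cV$ is spanned by real vectors. By Lemmas~\ref{transfer} and~\ref{irr}, the restriction of $H$ to $\cV$, written in a real orthonormal basis, is the required pencil.
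\end{proof}

\section{Matrices with prescribed fault points} \label{s5}

We return to the plane. A Jordan block of size two turns out to be enough to bring an arbitrary pencil into the singular values of $\lambda-A$.

\begin{lemma}\label{lift}
Let $L(x,y)=L_0+xL_1+yL_2$ be a Hermitian pencil of size $m$, and let $\eta>0$. Let
\[
 T=\diag\left[\begin{pmatrix}0&\eta\\0&0\end{pmatrix},\,B\right]\in\C^{N\times N},
\]
where the square block $B$ is arbitrary and may be absent. There is a matrix $W$ of arbitrarily small norm, with property \textup{(b)} of Lemma~\ref{couple}, such that for
\begin{equation}\label{e5}
 \hat A=\begin{pmatrix}T\otimes I_{Nm}&W\\0&0_m\end{pmatrix}
\end{equation}
the polynomial matrix $H=-(\lambda-\hat A)^*(\lambda-\hat A)$ carries $L$ on $U=\C\setminus\spe T$.
\end{lemma}

\begin{proof}
Put $P_0=\lambda-T$. The blocks of $H$ are
\[
 D=-P_0^*P_0\otimes I,\qquad C=(P_0^*\otimes I)W,\qquad R=-|\lambda|^2-W^*W.
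\]
For $t>\mu_D=-s_T^2$, the matrix $G=(t+P_0P_0^*)^{-1}$ is positive definite. Since $I-P_0(t+P_0^*P_0)^{-1}P_0^*=tG$,
\begin{equation}\label{e6}
 t-R-C^*(t-D)^{-1}C=(t+|\lambda|^2)I+t\,W^*(G\otimes I)W.
\end{equation}
With $u=t+|\lambda|^2$, the leading $2\times2$ block of $G$ is
\[
 \begin{pmatrix}u+\eta^2&-\eta\overline\lambda\\-\eta\lambda&u\end{pmatrix}^{-1}
 =\frac1\chi\begin{pmatrix}u&\eta\overline\lambda\\\eta\lambda&u+\eta^2\end{pmatrix},
 \qquad\chi=u(u+\eta^2)-\eta^2|\lambda|^2>0.
\]
Therefore the fixed linear map
\[
 \Phi(G)=\eta^{-2}(G_{22}-G_{11})L_0+\eta^{-1}(\mathrm{Re}\,G_{21})L_1+\eta^{-1}(\mathrm{Im}\,G_{21})L_2
\]
sends $G$ to $L(x,y)/\chi$. Let $W$ be the matrix given by Lemma~\ref{couple}, multiplied by any $\tau>0$. Then \eqref{e6} has the form \eqref{e2}, with $M=L$ and
\[
 a=u+\tau^2c\,t\tr G,\qquad b=-\tau^2t/\chi.
\]
As $\spe\hat A=\spe T$, we have $\mu_H<0$ on $U$. If $z$ is an eigenvector of $P_0^*P_0$ for its least eigenvalue, then $P_0z\neq0$ on $U$. By \eqref{e4}, $C^*(z\otimes\zeta)=W^*(P_0z\otimes\zeta)\neq0$ for some $\zeta$. So $\mu_D<\mu_H<0$, and both conditions of Definition~\ref{d1} hold.
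\end{proof}

\begin{example}\label{ex3}
Let
\[
 L(x,y)=\begin{pmatrix}-x&y&0\\y&0&0\\0&0&0\end{pmatrix}.
\]
Its largest eigenvalue is $\frac12(\sqrt{x^2+4y^2}-x)$, and $\cD(L)$ is the half-line $[0,\infty)$. With $B$ absent, \eqref{e5} is a $15\times15$ matrix with $\hat A^3=0$ and a kernel of dimension at least six. By Lemma~\ref{transfer} its fault set is $[0,\infty)$. So a fault line may simply stop. \eoe
\end{example}

We can now prove the main result.

\begin{theorem}\label{main}
Let $B$ be a square matrix and let $\varepsilon>0$. Let $F\neq\C$ be a closed semialgebraic set containing $\spe B$, and let $E\subseteq F\setminus\spe B$ be semialgebraic and nowhere dense in $\C$. There is a unitarily irreducible matrix $A$ such that
\begin{itemize}
\item[(a)] the least singular value of $\lambda-A$ is simple exactly when $\lambda\notin F$, so that $\cF_A=F$;
\item[(b)] $\cN_A=E$;
\item[(c)] $\spe A=\spe B$, and for all $\delta\geq0$,
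\[
 \spe_\delta B\subseteq\spe_\delta A\subseteq\spe_{\delta+\varepsilon}B.
\]
\end{itemize}
If $B$ is the $1\times1$ matrix $(\alpha)$, then $A$ can be chosen so that, in addition, $(A-\alpha)^3=0$ and $\|A-\alpha\|\leq\varepsilon$.
\end{theorem}

\begin{proof}
After a translation, $0\in\spe B$. Take $L$ from Theorem~\ref{pencil} with $k=2$. Its size $m$ is at least two, because $F$ is not empty. Form $T$, $\hat A$ and $H$ as in Lemma~\ref{lift}, with $\eta+\|W\|\leq\varepsilon$. Then $\spe\hat A=\spe T=\spe B$. Since
\[
 H=-|\lambda|^2+\overline\lambda\hat A+\lambda\hat A^*-\hat A^*\hat A,
\]
the algebra $\cA$ is generated by $I$, $\hat A$ and $\hat A^*$.

We check that $\Pi\in\cA$. Write the minimal polynomial of $T$ as $zq(z)$, so that $q(T)\neq0$. For $j\geq1$,
\begin{equation}\label{e7}
 \hat A^j=\begin{pmatrix}T^j\otimes I&(T^{j-1}\otimes I)W\\0&0\end{pmatrix}.
\end{equation}
So the only non-zero block of $X=\hat Aq(\hat A)$ is the upper right one, $(q(T)\otimes I)W$. This block is injective by Lemma~\ref{couple}(b). Thus $X^*X$ has the same kernel as $\Pi$, and $\Pi$ is a polynomial in $X^*X$.

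Let $A$ be the restriction of $\hat A$ to its reducing subspace $\cV$. By Lemma~\ref{irr}, $A$ is unitarily irreducible, and outside $\spe B$ we have $s_A=s_{\hat A}$ and $\nu_A=\nu_{\hat A}$. There $\mu_H=-s_A^2\neq0$. Lemma~\ref{transfer} now shows that, outside $\spe B$, the singular value $s_A$ is multiple exactly on $F$ and fails to be differentiable exactly on $E$.

Next let $\beta\in\spe B$, and let $Z$ be the orthogonal projection onto $\ker(\beta-T)$. It is a polynomial in $(\beta-T)^*(\beta-T)$. As $\diag[T\otimes I,0]=\hat A(I-\Pi)$ belongs to $\cA$, so does $\diag[Z\otimes I,0]$. Applying $\diag[Z\otimes I,0]\hat A$ to the range of $\Pi$, we see that the vectors
\[
 \big((Z\otimes I)Wv,\,0\big),\qquad v\in\C^m,
\]
lie in $\cV$. By Lemma~\ref{couple}(b) they form a subspace of $\ker(\beta-A)$ of dimension $m$. Hence $\beta\in\spe A$ and $\nu_A(\beta)\geq2$. This gives $\spe A=\spe B$ and completes the proof of (a) and (b).

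Outside the spectrum, $\mu_H>\mu_D$ gives $s_A<s_T\leq s_B$. On the other hand, $\hat A$ is within $\varepsilon$ of $\diag[0,B\otimes I,0]$, whose least singular value function is $\min\{|\lambda|,s_B\}=s_B$. So $s_B-\varepsilon\leq s_A\leq s_B$ everywhere, which proves (c). Finally, if $B=(0)$, then $\|\hat A\|\leq\varepsilon$ and $T^2=0$, and \eqref{e7} gives $\hat A^3=0$.
\end{proof}

\begin{corollary}\label{cor}
Let $F$ and $E$ be subsets of $\C$.
\begin{itemize}
\item[(a)] $F=\cF_A$ for some square matrix $A$ if and only if $F$ is closed, semialgebraic and different from $\C$.
\item[(b)] $E=\cN_A$ for some square matrix $A$ if and only if $E$ is semialgebraic and nowhere dense.
\end{itemize}
In each case $A$ can be taken unitarily irreducible, with $(A-\alpha)^3=0$ for some $\alpha\in\C$.
\end{corollary}

\begin{proof}
Necessity is Lemma~\ref{nec}. In (a), take $A=(0)$ if $F$ is empty. Otherwise apply Theorem~\ref{main} with $B=(\alpha)$, $\alpha\in F$, and $E=\varnothing$. In (b), choose $\alpha\notin\overline E$ and apply it with $B=(\alpha)$ and $F=\overline E\cup\{\alpha\}$.
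\end{proof}

The fault points obtained in this way do appear on pseudospectral boundaries. Suppose that $\|A-\alpha\|\leq\varepsilon$. In the region $|\lambda-\alpha|>\varepsilon$, the function $\|(\lambda-A)v\|$ increases strictly along each ray from $\alpha$, for every unit vector $v$. The same is then true of $s_A$. So each point $\lambda$ of this region lies on $\partial\spe_\delta A$ for $\delta=s_A(\lambda)$. When $A$ is unitarily irreducible, all fault points in the region are therefore essential in the precise sense of \cite[Definition~2]{bl}.

\section{Fault curves and the size of the matrix} \label{s6}

The matrices of Theorem~\ref{main} are very large. If irreducibility is not required, algebraic curves can be obtained much more economically. Let $n(d)$ be the least $n$ such that the zero set in $\R^2$ of every non-zero real polynomial of degree at most $d$ is the fault set of a matrix of size at most $n$.

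The next lemma replaces Sections~\ref{s3} and~\ref{s4} as the source of the pencil. Its proof perturbs the spin matrices of quantum mechanics. It uses the classical fact that expectation values in spin coherent states give all polynomials on the sphere up to a certain degree.

\begin{lemma}\label{spin}
Let $p(x,y)$ be a real polynomial of degree at most $d$, where $d\geq2$. There is a Hermitian pencil $L(x,y)$ of size $d+2$ with $\cD(L)=\{p=0\}$.
\end{lemma}

\begin{proof}
For $\xi\in\R^3$, the matrix
\[
 \sigma(\xi)=\begin{pmatrix}\xi_0&\xi_1-i\xi_2\\\xi_1+i\xi_2&-\xi_0\end{pmatrix}
\]
has eigenvalues $\pm|\xi|$, with orthonormal eigenvectors $z_\pm$. Put $e=d-1$, and let $V$ be the space of symmetric tensors in $(\C^2)^{\otimes e}$. It has dimension $d$. Let $K(\xi)$ be the restriction to $V$ of the average of the $e$ operators $I\otimes\cdots\otimes\sigma(\xi)\otimes\cdots\otimes I$. The symmetrised products of $z_+$ and $z_-$ are its eigenvectors. For $|\xi|=1$ its eigenvalues are $1-2j/e$, $j=0,\ldots,e$, and the eigenvalue $1$ has the unit eigenvector $v=z_+^{\otimes e}$.

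Let $\cP_j$ be the space of restrictions to the unit sphere of real polynomials in $\xi$ of degree at most $j$. If $X_1,\ldots,X_e$ are Hermitian $2\times2$ matrices and $Y$ is the compression of $X_1\otimes\cdots\otimes X_e$ to $V$, then on the sphere
\[
 v^*Yv=\prod_{j=1}^ez_+^*X_jz_+=\prod_{j=1}^e\tfrac12\tr\big(X_j(I+\sigma(\xi))\big).
\]
The factors on the right are arbitrary real affine functions of $\xi$. By linearity, every element of $\cP_e$ equals $v^*Yv$ for some Hermitian $Y$ on $V$.

Consider the polynomial map from triples of Hermitian operators on $V$ to $\cP_d$ given by
\[
 \Psi(Y_0,Y_1,Y_2)=\det\big(I-\tilde K(\xi)\big),\qquad
 \tilde K(\xi)=K(\xi)+\sum_{i=0}^2\xi_iY_i.
\]
We have $\Psi(0)=0$. On the sphere, the adjugate of $I-K(\xi)$ is $\gamma vv^*$, where $\gamma=\prod_{j=1}^e(2j/e)$ does not depend on $\xi$. So the derivative of $\Psi$ at $0$ is
\[
 (Y_0,Y_1,Y_2)\longmapsto-\gamma\sum_i\xi_i\,v^*Y_iv.
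\]
Its range contains all monomials of degrees $1,\ldots,d$, and hence also $1=\xi_0^2+\xi_1^2+\xi_2^2$. The derivative is thus onto, and $\Psi$ maps every neighbourhood of $0$ onto a neighbourhood of $0$.

Let $\tilde p$ be the form of degree $d$ with $\tilde p(1,x,y)=p(x,y)$. We can now choose the $Y_i$ so that, on the sphere, $\|\sum\xi_iY_i\|<1/e$ and $\det(I-\tilde K(\xi))=\tau\tilde p(\xi)$ for some constant $\tau>0$. By Weyl's inequality, exactly one eigenvalue of $\tilde K(\xi)$ exceeds $1-1/e$. The largest eigenvalue is therefore simple, and it equals $1$ if and only if $\tilde p(\xi)=0$. By homogeneity, for every $\xi\neq0$ it is simple, and it equals $|\xi|$ if and only if $\tilde p(\xi)=0$. Hence $L(x,y)=\diag[\tilde K(1,x,y),\,\sigma(1,x,y)]$ has the required property.
\end{proof}

\begin{theorem}\label{size}
For $d\geq2$,
\[
 d/\sqrt2\leq n(d)\leq5d+10.
\]
The upper bound holds even if only matrices with $(A-\alpha)^3=0$ for some $\alpha$ are admitted.
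\end{theorem}

\begin{proof}
Let $p\neq0$ have degree at most $d$. If it has no real zero, take $A=(0)$. Otherwise translate so that $p(0,0)=0$. Apply Lemma~\ref{lift}, with $B$ absent, to the pencil of Lemma~\ref{spin}. Here $N=2$, so $\hat A$ has size $5(d+2)$, and $\hat A^3=0$. By Lemma~\ref{transfer}, at a point $\lambda\neq0$ the least singular value is multiple if and only if $p$ vanishes. It is also multiple at $0$, since $\ker(T\otimes I)$ has dimension $2(d+2)$. Thus $\cF_{\hat A}=\{p=0\}$.

For the lower bound, consider the affine space of real polynomials of degree $d$ in which $x^d$ has coefficient one. Its dimension is $d(d+3)/2$. Let $\mathcal B$ be a ball in this space around $(x-1)\cdots(x-d)$, so small that $p(\cdot,y)$ has $d$ distinct real roots whenever $p\in\mathcal B$ and $|y|\leq1$. Each $p\in\mathcal B$ is determined by its real zero set.

Fix $j\leq n=n(d)$. The pairs $(A,p)$ with $A$ upper triangular of size $j$, $p\in\mathcal B$ and $\cF_A=\{p=0\}$ form a semialgebraic set, by the Tarski--Seidenberg theorem. This set is the graph of a map $A\mapsto p$ whose domain has real dimension at most $j(j+1)$. By Schur's theorem, the images of these $n$ maps cover $\mathcal B$. Semialgebraic maps do not increase dimension \cite[Section~2.8]{bcr}. So $n(n+1)\geq d(d+3)/2$, which implies $n\geq d/\sqrt2$.
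\end{proof}

\begin{example}\label{ex4}
Any $d\geq2$ lines in general position form the fault set of a matrix of size $n=5d+10$ with a single eigenvalue. They divide the plane into $1+d(d+1)/2$ regions, a number asymptotic to $n^2/50$. The Voronoi diagram of a normal matrix of the same size has at most $n$ cells. \eoe
\end{example}

Our constructions place eigenvalues of geometric multiplicity at least two on the fault set. By Lemma~\ref{nonder}, derogatory matrices cannot be avoided when this set has interior points. We do not know whether every closed, nowhere dense semialgebraic set is the fault set of a matrix with distinct eigenvalues. A small generic perturbation of $A$ separates the eigenvalues, but there is no reason for it to preserve the fault points, so a different argument would be needed.

\end{document}
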